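# The Information Bottleneck's Local Rigidity: Any Curved Arc Determines the Dynamics, and Generically the Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The solutions of a finite Information Bottleneck (IB) problem move along trajectories of an ordinary differential equation. The information plane records only two numbers at each point of a trajectory, and is therefore thought to hide these dynamics. We show that it does not. For every problem of full support, an arbitrarily short arc traced by a branch of solutions determines the branch's log-likelihood ratios, up to a constant linear map with rational coefficients.

For almost every problem, such an arc determines the joint distribution itself, up to relabeling, among all problems that are no larger. The arc may lie at any rate. It may come from a sub-optimal solution, and from one with only two clusters, however large the alphabets are. For an $n\times m$ problem, $nm$ typical points on any curved piece of the optimal curve suffice. The proofs rest on a transcendence property of IB trajectories, which also settles Agmon's non-singularity conjecture outside finitely many values of the multiplier, with no genericity assumption: the IB's Jacobian is singular exactly at the roots that lie inside a segment of roots with the same clusters.

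## 1 Introduction

The Information Bottleneck [16] asks how much information on a label $Y$ can survive the compression of an input $X$. Let $X$ and $Y$ take $n$ and $m$ values. We call their joint distribution $P=(P_{xy})$ a *problem*, and assume throughout, as in [1], that its entries are positive. Its *IB curve* is

$$C_P(R):=\max\{I(Y;\hat X):\ I(X;\hat X)\le R\},\tag{1}$$

where the maximum is over *encoders* $p(\hat x|x)$. A minimizer of the Lagrangian $\mathcal L:=I(X;\hat X)-\beta I(Y;\hat X)$, for $\beta>0$, satisfies

$$p(\hat x|x)=\frac{p(\hat x)}{Z(x,\beta)}\exp\big\{-\beta D_{KL}[p(y|x)\,\|\,p(y|\hat x)]\big\}.\tag{2}$$

Here $p(\hat x)$ and $p(y|\hat x)$ are induced by the encoder, and $Z$ normalizes. The right-hand side is one Blahut-Arimoto iteration $BA_\beta$. The solutions of (2), optimal or not, are thus the *roots* of the *IB operator* $Id-BA_\beta$.

Agmon [1] derives an ordinary differential equation (ODE) for the motion of a root with $\beta$, and follows it numerically. His starting point is that this motion cannot be seen in the curve (1). We ask how much of it, and of $P$, can be recovered from a small piece of the curve.

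The known cases suggest that little can. The curve does not change when $X$ is replaced by a sufficient statistic [10, 2]. If $Y$ is a function of $X$, it depends only on $H(Y)$ [12]. For Gaussian variables, an arc depends only on the canonical correlations that are already active along it [6]. In classification, distinctions between classes are learned one after another, at successive phase transitions [19]. One would then expect an arc traced by a two-cluster encoder to describe a single coarse feature of the problem.

We prove that finite problems behave in the opposite way.

- **Every problem.** If two branches of roots trace the same arc, even up to a translation, then the log-likelihood ratios of each are fixed rational linear combinations of those of the other (Theorem 6). The two problems may have different alphabets.
- **Almost every problem.** Under an explicit genericity condition, any arc of any branch determines $P$ and the encoders along it, up to relabeling, among all problems with no more entries (Theorem 8). So it also determines the rest of the curve and all its bifurcations. On the optimal curve, $nm$ typical points suffice and $nm-2$ do not (Corollary 10).

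Neither the genericity nor the restriction on size can be dropped (Section 5.4). We know of no earlier local result of this kind.

An arc gives no access to the curve's endpoints, where perturbative expansions are available, since bifurcations may lie in between. Our argument is therefore algebraic. The IB equations are linear relations among logarithms, with coefficients affine in $\beta$ (Section 2). Ax's theorem [3] bounds the number of such relations that a family of analytic functions can satisfy. The main observation is that *the IB equations always attain this bound* (Section 3). A shared arc is one more relation of the same form, and so it must be a formal consequence of the IB equations. Counting relations against transcendence degree is a standard way to apply Ax's theorem; e.g., [11].

The same observation applies to the IB's ODE, whose coefficient matrix is the Jacobian of the IB operator. Its kernel is studied in [9]. Conjecture 5 in [1] states that it is non-singular at reduced roots, except possibly at bifurcations. For the related problem of maximum likelihood in Gaussian mixtures, non-degeneracy and uniqueness have been proved for random data [14, 17]. In Section 4 we determine the singular roots of *every* problem, at all but finitely many $\beta$.

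**Notations.** Clusters are indexed by $t=1,\dots,T$, and those of zero mass are always discarded. We write $p_x$ and $\pi_y$ for the marginals of $P$, $W_{xy}:=P_{xy}/p_x$ for its channel, and $e_{xt}$ for an encoder. Set

$$J_{xt}:=p_xe_{xt},\quad \mu_t:=\sum_xJ_{xt},\quad \nu_{yt}:=\sum_xP_{xy}e_{xt},\quad q_{xt}:=\frac{J_{xt}}{\mu_t},\quad r_{yt}:=\frac{\nu_{yt}}{\mu_t}.\tag{3}$$

Thus $q_t$ is the *inverse encoder* of cluster $t$, and $r_{yt}=\sum_xq_{xt}W_{xy}$ is its *decoder*. A prime always refers to a second problem, never to a derivative. A *relabeling* of $P$ permutes its rows and its columns. Transcendence degree is denoted $\operatorname{trdeg}$.

## 2 Branches of IB roots and their arcs

We first choose coordinates for a root, and then define the trajectories that we study.

By (2), all the entries of a root are positive. In terms of the *likelihood ratios* $\lambda_{xt}:=q_{xt}/q_{x1}$, Equation (2) is equivalent to

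$$\log\lambda_{xt}=\beta\sum_yW_{xy}\log\frac{r_{yt}}{r_{y1}}\qquad\text{for all $x$ and all $t\ge2$.}\tag{4}$$

We call the $e_{xt}$ with $t\ge 2$ the encoder's *free entries*. With these as variables,

$$\frac1{p_x}\frac{\partial\mathcal L}{\partial e_{xt}}=\log\lambda_{xt}-\beta\sum_yW_{xy}\log\frac{r_{yt}}{r_{y1}},\tag{5}$$

so the roots are the critical points of $\mathcal L$. Subtracting (4) for two clusters gives the following.

$(\ast)$ *A given pair $q_t\neq q_s$ of inverse encoders can occur in a root for at most one value of $\beta$.*

A root is *reduced* if its clusters are distinct [1]. We call it *independent* if $q_1,\dots,q_T$ are linearly independent. Suppose instead that $\sum_tu_tq_t=0$ with $u\ne0$. Replacing $\mu$ by $\mu+su$ and keeping the $q_t$ then gives a segment of roots, on which $\mathcal L$ is constant. At either end of the segment a cluster disappears. The minimum $L^*_P(\beta)$ of $\mathcal L$ is attained on finitely many clusters [18], and so it is always attained at an independent root.

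A *branch* is a real-analytic map $\beta\mapsto e(\beta)$ from an open interval to independent roots with $T\ge2$ clusters. It need not be optimal. Its *arc* is its image $(I_X(\beta),I_Y(\beta))$ in the information plane, where $I_X:=I(X;\hat X)$ and $I_Y:=I(Y;\hat X)$. Write $L:=I_X-\beta I_Y$. Since roots are critical points,

$$dI_X=\beta\,dI_Y\qquad\text{and}\qquad dL/d\beta=-I_Y .$$

In particular, $\beta$ can be read off an arc as its inverse slope. We say that two branches, possibly of different problems, *share an arc* if on some common interval their arcs differ by a constant translation. Equivalently, $L-L'$ is affine in $\beta$ there.

All the fields below are subfields of the field of real meromorphic functions on such an interval. We shall often use the fact that a finitely generated extension in characteristic zero is algebraic if and only if it has no non-zero derivation vanishing on the base field.

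**Lemma 1.** *Along a branch, the functions $e_{xt}$ are algebraic over $\mathbb Q(p,\lambda)$.*

*Proof.* Let $\delta$ be a derivation of $\mathbb Q(p,e)$ which vanishes on $\mathbb Q(p,\lambda)$. Then $\delta q_{xt}=\alpha_xq_{xt}$, with $\alpha_x:=\delta q_{x1}/q_{x1}$. Applying $\delta$ to $\sum_xq_{xt}=1$ and to $\sum_t\mu_tq_{xt}=p_x$ gives

$$\sum_x\alpha_xq_{xt}=0\qquad\text{and}\qquad p_x\alpha_x=-\sum_tq_{xt}\,\delta\mu_t .$$

Hence $\sum_xp_x\alpha_x^2=0$. The $\alpha_x$ are real functions, so they vanish. Linear independence of the $q_t$ then gives $\delta\mu=0$, and so $\delta=0$. ∎

To extract branches from sets of roots, we use the o-minimality of the structure $\mathbb R_{\mathrm{an},\exp}$ [8, 7]. Any set described by finitely many arithmetic operations, logarithms, inequalities and quantifiers over the reals is *definable* in it. This includes the set of roots on $T$ clusters. It also includes the graphs of $C_P$ and $L_P^*$, jointly in $P$, since $n+1$ clusters suffice in (1) [18]. We need three standard facts.

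- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(O2)** If a definable set of pairs $(\beta,e)$ has a point over every $\beta$ in an open interval, then it contains the graph of an analytic function on a subinterval.
- **(O3)** The dimension of a definable set is preserved by closure and by finite-to-one definable maps, and no definable map increases it. A definable subset of $\mathbb R^k$ has dimension less than $k$ if and only if it has measure zero.

## 3 Transcendence along a branch

We now show that the IB equations generate all the linear relations among the logarithms that appear in them. No genericity is assumed in this section.

Let $G$ be the group of positive analytic functions on the interval, modulo positive constants. Write $[f]$ for the class of $f$, and write the group additively, $[fg]=[f]+[g]$. Then $G$ is a vector space over $\mathbb Q$.

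**Theorem 2** (Ax [3, Theorem 3], for one derivation). *If $[f_1],\dots,[f_N]$ are linearly independent over $\mathbb Q$, with $N\geq1$, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_N,\log f_1,\dots,\log f_N)\ge N+1 .$$

Let $F:=\mathbb R(\beta)$. Tensor products are taken over $\mathbb Q$, so the elements of $F\otimes G$ are formal sums $\sum_ic_i[f_i]$ with $c_i\in F$. We call such a sum a *relation* if $\sum_ic_i\log f_i\in F$. This does not depend on how the sum is written, and the relations form a vector space over $F$. When we set $\beta=0$ in a formal sum, we do so only in its rational coefficients. The functions $f_i$ need not be defined there.

**Lemma 3.** *The relations among $[f_1],\dots,[f_N]$ form a space of dimension at most $\operatorname{trdeg}_FF(f_1,\dots,f_N)$.*

*Proof.* After discarding some of the $f_i$, we may assume that their classes are linearly independent. Let $\rho$ be the dimension of the relations. Modulo $F$, the logarithms span a space of dimension $N-\rho$ over $F$. By Theorem 2,
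$$N\le\operatorname{trdeg}_FF(f,\log f)\le\operatorname{trdeg}_FF(f)+N-\rho .\qquad∎$$

Consider either one branch, or two branches on the same interval. In the second case, each of the following definitions involves both.

- $K$ is the field generated over $\mathbb R$ by the encoders' entries.
- $B\subset G$ is the $\mathbb Q$-span of all the $[q_{xt}]$ and $[r_{yt}]$.
- $A\subset B$ is the $\mathbb Q$-span of all the $[\lambda_{xt}]$, and $d:=\dim A$.

Enumerate the ratios by a single index $i$, so that $[\lambda_1],\dots,[\lambda_d]$ is a basis of $A$. By (4), each $i=(x,t)$ gives a relation

$$E_i:=[\lambda_i]-\beta S_i,\qquad S_{xt}:=\sum_yW_{xy}\big([r_{yt}]-[r_{y1}]\big)\in\mathbb R\otimes B.\tag{6}$$

**Proposition 4.** *In this setting, the following hold.*

*(a) The functions $\lambda_1,\dots,\lambda_d,\beta$ are algebraically independent over $\mathbb R$, and $K$ is algebraic over $\mathbb R(\lambda_1,\dots,\lambda_d)$. In particular, $\beta$ is transcendental over $K$.*

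*(b) $E_1,\dots,E_d$ is a basis of the relations in $F\otimes B$.*

*(c) If $u_0+\beta u_1$ is a relation, with $u_0,u_1\in\mathbb R\otimes B$, then $u_0\in\mathbb R\otimes A$.*

*(d) If $\sum_ia_i[\lambda_i]=0$ with $a_i\in\mathbb Q$, the sum being over all the ratios, then $\sum_ia_iS_i\in\mathbb R\otimes A$ and $\sum_ia_i\log\lambda_i=0$.*

*Proof.* Every ratio is a constant times a product of rational powers of $\lambda_1,\dots,\lambda_d$. So $K$ is algebraic over $\mathbb R(\lambda_1,\dots,\lambda_d)$, by Lemma 1. The relations $E_1,\dots,E_d$ are linearly independent over $F$, because their values at $\beta=0$ are linearly independent. If $\rho$ is the dimension of the relations in $F\otimes B$, then Lemma 3 gives

$$d\le\rho\le\operatorname{trdeg}_FK(\beta)=\operatorname{trdeg}_FF(\lambda_1,\dots,\lambda_d)\le d .$$

Equality holds throughout, which proves (a) and (b).

For (c), write $u_0+\beta u_1=\sum_{j\le d}c_jE_j$ with $c_j\in F$. No $c_j$ has a pole at $0$. Otherwise, multiplying by a suitable power of $\beta$ and setting $\beta=0$ would give a linear dependence among $[\lambda_1],\dots,[\lambda_d]$. Hence $u_0=\sum_jc_j(0)[\lambda_j]$.

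For (d), the sum $\sum_ia_iS_i=-\beta^{-1}\sum_ia_iE_i$ is a relation, so it lies in $\mathbb R\otimes A$ by (c). Expanding it as above,

$$\sum_ia_iE_i+\beta\sum_{j\le d}c_j(\beta)E_j=0,\tag{7}$$

with the $c_j$ regular at $0$. Fix $\beta_0$ in the interval. The map $[f]\mapsto\log f-\log f(\beta_0)$ extends $F$-linearly to $F\otimes G$. By (4), it sends $E_i$ to $(\beta/\beta_0-1)\log\lambda_i(\beta_0)$. Applying it to (7) and cancelling the common factor, we get an identity of rational functions of $\beta$,

$$\sum_ia_i\log\lambda_i(\beta_0)+\beta\sum_{j\le d}c_j(\beta)\log\lambda_j(\beta_0)=0 .$$

Setting $\beta=0$ completes the proof, as $\beta_0$ was arbitrary. ∎

By (a), there are unique derivations $\delta_1,\dots,\delta_d$ of $K$ over $\mathbb R$ such that

$$\delta_i\lambda_i=\lambda_i\qquad\text{and}\qquad\delta_i\lambda_j=0\quad\text{for } j\ne i,\ j\le d.\tag{8}$$

A branch is only one-dimensional, yet these allow us to differentiate its algebraic identities in $d$ independent directions.

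## 4 On the IB's Jacobian

As a first application, we determine where the IB's ODE is singular. The operator $BA_\beta$ is a composition of two maps, from encoders to decoders and marginals and back. Its form in decoder coordinates composes the same maps in the other order. Since $I-MN$ and $I-NM$ have the same nullity, singularity of the Jacobian of $Id-BA_\beta$ at a root does not depend on this choice.

**Theorem 5.** *For every problem there is a finite set of values of $\beta$, outside of which the following are equivalent for every root:*

1. *the Jacobian of the IB operator is non-singular at it;*
2. *it is isolated among the roots with the same $\beta$ and $T$;*
3. *it is independent.*

*Proof.* The inverse function theorem gives $1\Rightarrow2$, and the segment of Section 2 gives $2\Rightarrow3$. For $3\Rightarrow 1$ we may assume that $2\le T\le n$, since $BA_\beta$ is constant when $T=1$.

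In the coordinates $\log(e_{xt}/e_{x1})$, the IB operator is the right-hand side of (5). So its Jacobian is singular if and only if

$$\det\big(H_X(e)-\beta H_Y(e)\big)=0,\tag{9}$$

where $H_X$ and $H_Y$ are the Hessians of $I_X$ and $I_Y$ in the free entries. Both are rational in $e$. The quadratic form of $H_X$ is $\sum_{x,t}\mu_t(dq_{xt})^2/q_{xt}$. It vanishes only if $dq=0$, in which case $\sum_tq_{xt}\,d\mu_t=0$. Hence $H_X$ is positive definite at an independent root.

Suppose that (9) holds at independent roots for infinitely many $\beta$. By (O1) and (O2), it then holds identically along some branch. Its left-hand side is a polynomial in $\beta$ over $K$, with constant term $\det H_X\ne0$. This contradicts Proposition 4(a). ∎

Outside this finite set, then, every independent root lies on a unique analytic trajectory of the IB's ODE. This applies to at least one optimal root at each such $\beta$, and to the reduced optimal root whenever it is unique.

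"Independent" cannot be weakened to "reduced", which is the hypothesis of [1, Conjecture 5]. Take two independent copies $(X_1,Y_1)$ and $(X_2,Y_2)$ of a binary symmetric channel with a uniform source. For every $\beta$ above its critical value, one copy has a symmetric two-cluster root [1, Appendix E]. Toss a coin, apply this root to $X_1$ or to $X_2$ accordingly, and report the toss as well. By symmetry, $\log q_{xt}-\beta\sum_yW_{xy}\log r_{yt}$ is the same constant for all $x$ and all four clusters, so (4) holds. This root is reduced, but $q_1+q_2=q_3+q_4$. Its Jacobian is therefore singular on an entire half-line of $\beta$.

## 5 What an arc determines

We turn to the main results. Section 5.1 recovers the dynamics of an arbitrary problem from an arc, and Section 5.2 recovers a generic problem itself. Section 5.3 specializes to the optimal curve, and Section 5.4 shows that the hypotheses are needed.

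### 5.1 Every problem: the dynamics

**Theorem 6** (An arc determines the dynamics). *Let $P$ and $P'$ be any two problems, and suppose that a branch of $P$ and a branch of $P'$ share an arc. Then, as spaces of functions of $\beta$,*
$$\operatorname{span}_{\mathbb Q}\{\log\lambda_{xt}\}=\operatorname{span}_{\mathbb Q}\{\log\lambda'_{x't'}\}.$$

That is, there are constant rational matrices $M$ and $M'$ with $\log\lambda'=M\log\lambda$ and $\log\lambda=M'\log\lambda'$ along the arc.

The main step is to show that the conditional entropies of the two branches agree as formal sums. Entropies of this kind, $\sum a\otimes[a]$, appear in work on the infinitesimal dilogarithm [5, 13]. Define

$$\ell:=\sum_xp_x[q_{x1}]-\beta\sum_y\pi_y[r_{y1}],$$

and similarly $\ell'$.

**Lemma 7.** *If two branches share an arc, then $\ell-\ell'$ is a relation, and in $K\otimes B$,*

$$\sum_{x,t}J_{xt}[q_{xt}]=\sum_{x',t'}J'_{x't'}[q'_{x't'}],\qquad\sum_{y,t}\nu_{yt}[r_{yt}]=\sum_{y',t'}\nu'_{y't'}[r'_{y't'}].\tag{10}$$

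*Proof.* Since $\sum_xJ_{xt}W_{xy}=\nu_{yt}$, we have

$$h:=\sum_{x,t}J_{xt}[q_{xt}]-\beta\sum_{y,t}\nu_{yt}[r_{yt}]=\ell+\sum_{x,\,t\ge2}J_{xt}E_{xt}.\tag{11}$$

The same calculation with logarithms in place of classes gives, by (4),

$$L-H(X)+\beta H(Y)=\sum_xp_x\log q_{x1}-\beta\sum_y\pi_y\log r_{y1}.$$

As $L-L'$ is affine, $\ell-\ell'$ is a relation. By (11) and Proposition 4(b),

$$h-h'=\sum_{j\le d}c_jE_j\qquad\text{for some } c_j\in K(\beta).$$

Each derivation in (8) defines a $K(\beta)$-linear functional $\partial_i$ on $K(\beta)\otimes B$, by $\partial_i[f]:=\delta_if/f$ on the generators of $B$. This is well defined because $\delta_i$ vanishes on constants. The functionals vanish on $h$, since

$$\partial_ih=\sum_t\mu_t\,\delta_i\Big(\sum_xq_{xt}\Big)-\beta\sum_t\mu_t\,\delta_i\Big(\sum_yr_{yt}\Big)=0,$$

and likewise on $h'$. The $d\times d$ matrix $(\partial_iE_j)$ has the form $I-\beta N$, with $N$ a matrix over $K$. It is invertible, because $\beta$ is transcendental over $K$. Hence every $c_j$ vanishes, and $h=h'$. Comparing the coefficients of $1$ and of $\beta$ gives (10). ∎

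*Proof of Theorem 6.* Let $\delta$ be a derivation of $K=\mathbb R(e,e')$ over $\mathbb R$. Apply the $\mathbb Q$-linear map $a[f]\mapsto\delta a\cdot\delta f/f$ to the first identity in (10). Using $J_{xt}=\mu_tq_{xt}$ and $\sum_x\delta q_{xt}=0$, we obtain

$$\sum_{x,t}\mu_t\frac{(\delta q_{xt})^2}{q_{xt}}=\sum_{x',t'}\mu'_{t'}\frac{(\delta q'_{x't'})^2}{q'_{x't'}} .$$

Suppose that $\delta$ vanishes on $\mathbb R(e)$. Then the right-hand side is a vanishing sum of non-negative real functions, so $\delta q'=0$. By Lemma 1, $\delta=0$. Thus $K$ is algebraic over $\mathbb R(e)$.

By Proposition 4(a), applied to the pair and to the first branch alone,
$$\dim A=\operatorname{trdeg}_{\mathbb R}K=\operatorname{trdeg}_{\mathbb R}\mathbb R(e)=\dim\operatorname{span}_{\mathbb Q}\{[\lambda_{xt}]\}.$$
So each $\log\lambda'_{x't'}$ is a rational combination of the $\log\lambda_{xt}$ plus a constant. The constant is zero by Proposition 4(d). Exchanging the two branches gives the other inclusion. ∎

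### 5.2 Generic problems: the joint distribution

Say that $P$ has a *generic channel* if the $n(m-1)$ numbers $W_{xy}$, $y<m$, are algebraically independent over $\mathbb Q(p)$. For each fixed source, including the uniform one, almost every channel is generic. Say that $P$ is *generic* if, in addition, $p_1,\dots,p_{n-1}$ are algebraically independent over $\mathbb Q$. Equivalently, $\operatorname{trdeg}_{\mathbb Q}\mathbb Q(P)=nm-1$.

Almost every problem is generic. By the Lindemann-Weierstrass theorem, one example is $P_{xy}\propto\exp\sqrt{s_{xy}}$, for distinct primes $s_{xy}$.

**Theorem 8** (An arc determines the problem). *Let $P$ have a generic channel, and let $P'$ be any $n'\times m'$ problem. Suppose that a branch of $P$ and a branch of $P'$ share an arc.*

*(a) The numbers $p_x$, the numbers $W_{xy}$ and the functions $J_{xt}$ are rational linear combinations of the $p'_{x'}$, the $W'_{x'y'}$ and the $J'_{x't'}$, respectively.*

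*(b) Assume one of the following:*

- *$P$ is generic and $n'm'\le nm$;*
- *$p'=p$ and $m'\le m$;*
- *$P'$ has a generic channel, of any size.*

*Then $P'$ is a relabeling of $P$. After this relabeling and a permutation of clusters, the two branches coincide.*

The proof is in Appendix B. It reads (10) as an identity between polynomials in the encoder and applies unique factorization. This is legitimate by the following, which is proved in Appendix A.

**Proposition 9.** *If $P$ has a generic channel, then along any branch the $n(T-1)$ free entries of the encoder are algebraically independent over $\mathbb R$.*

Together with Proposition 4(a), this says that a branch of such a problem satisfies no non-trivial polynomial equation in $\beta$ and the free entries. Its dynamics have no algebraic conservation law.

Theorem 8 makes no assumption on $T$ or on optimality. In particular, a two-cluster branch, which conveys at most one bit about $X$, identifies all $nm$ entries of a generic problem.

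### 5.3 The optimal curve, and finitely many points on it

The optimal curve may contain straight segments, even under full support [4]. A segment corresponds to a single value of $\beta$, and so is not traced by a branch. Every other piece of the curve determines the problem.

**Corollary 10.** *Let $n,m\ge2$. The following hold for every generic $n\times m$ problem $P$, and for every $P$ in an open set of full measure. Let $P'$ range over the problems with at most $nm$ entries.*

*(a) If $C_{P'}=C_P$ on an open interval on which $C_P$ is not affine, then $P'$ is a relabeling of $P$.*

*(b) Let $U$ be the set of rates $R>0$ having no neighborhood on which $C_P$ is affine. Then $U$ contains an interval. For almost every $(R_1,\dots,R_{nm})\in U^{nm}$, the equalities $C_{P'}(R_i)=C_P(R_i)$ imply that $P'$ is a relabeling of $P$.*

*On the other hand, for any fixed $nm-2$ rates, the $n\times m$ problems determined up to relabeling by their values at these rates form a null set.*

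*Proof.* (a) Let $P$ be generic. Both curves are concave and non-decreasing, and $L_P^*(\beta)=\min_R\,(R-\beta C_P(R))$. The slopes of the supporting lines of $C_P$ at points of the given interval fill a non-degenerate interval. By concavity, the same lines support $C_{P'}$. So $L_P^*(\beta)=L_{P'}^*(\beta)$ whenever $1/\beta$ is interior to this interval of slopes.

The common value is negative. Indeed, some slope $s>1/\beta$ supports $C_P$ at a rate $R>0$, and $C_P(0)=0$ gives $C_P(R)\ge sR$. Hence both problems have independent minimizers with at least two clusters. By (O1) and (O2), these can be chosen to form two branches on a common subinterval. Theorem 8(b) now applies.

The problems for which (a) fails, or for which $X$ and $Y$ are independent, form a definable set that contains no generic problem. By (O3), its closure is null. We take the complement of this closure as the open set.

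(b) If $U$ contained no interval, then $C_P$ would be piecewise affine, by (O1). It is non-constant and eventually constant, so it would have a corner at a positive rate. The optimal encoder there would minimize $\mathcal L$ for an interval of $\beta$, contrary to $(\ast)$.

The rest is a dimension count, as in [15]. If $P'$ is not a relabeling of $P$, then by (a) and (O1) the two curves agree at only finitely many points of $U$. Consider the tuples $(P',R_1,\dots,R_{nm})$ with $P'$ not a relabeling and every $R_i$ such a point. They form a definable set which projects finite-to-one to $P'$, so its dimension is at most $nm-1$. Its projection to $U^{nm}$ is therefore null.

Finally, fix $nm-2$ rates and consider the map from problems to their values at these rates. By (O3), the union of its finite fibers has dimension at most $nm-2$. ∎

### 5.4 The hypotheses cannot be dropped

**Size.** Let $Q$ be a binary symmetric problem with a uniform source and correlation $\varepsilon$. Then $L^*_Q(\beta)=0$ for $\beta\le\varepsilon^{-2}$, and $L^*$ is additive over independent pairs [18]. So the curves of $P$ and of the product $P\otimes Q$ coincide wherever their slope exceeds $\varepsilon^2$. An arc cannot exclude a larger problem, whose additional part has not yet been learned. Theorem 8 says that a generic problem is the *unique smallest* one compatible with any of its arcs.

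**Genericity.** Appendix C gives a continuum of $4\times10$ problems, no two of which are relabelings of each other, with the same entire IB curve. They have the same optimal encoders, in accordance with Theorem 6.

## 6 Concluding remarks

A branch of IB roots satisfies as many linear relations among its logarithms as Ax's theorem allows. This leaves no room for accidental coincidences. Its Jacobian cannot stay singular along an interval, and it cannot share an arc with another branch unless their likelihood ratios are monomials in each other. For generic problems, the two must then be the same.

These are statements about exact values. They provide neither an efficient reconstruction nor a bound on its sensitivity to noise, and we expect recovery from a short arc to be badly conditioned. We have also assumed full support, without which a curve may consist of straight segments alone [12]. A natural next question is to describe all the larger problems that share an arc with a generic one. Theorem 8(a) constrains them, but does not classify them.

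# Appendix

## A Proof of Proposition 9, on the independence of the encoder's entries

We use the notation of Section 3 for a single branch. By Proposition 4(a), it suffices to show that the $n(T-1)$ classes $[\lambda_{xt}]$ are linearly independent. Note that $n,m\ge2$, since a branch exists.

**Step 1: the channel is generic over the encoder.** Let $k:=\mathbb Q(p,e)$. By Proposition 4(d), every ratio is a product of rational powers of $\lambda_1,\dots,\lambda_d$, with no constant factor. So by Lemma 1, $k$ is algebraic over $k_0:=\mathbb Q(p,\lambda_1,\dots,\lambda_d)$. The derivations (8) preserve $k_0$, and hence also $k$.

The functions $\lambda_1,\dots,\lambda_d$ are algebraically independent over $\mathbb R$. The real numbers $W_{xy}$, $y<m$, are algebraically independent over $\mathbb Q(p)$. They therefore remain so over $k_0$, and over $k$. Thus $k[W]$ is a polynomial ring in $n(m-1)$ variables.

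In this ring, the decoders $r_{yt}=\sum_xq_{xt}W_{xy}$ have degree one, and they are pairwise non-proportional. To see this, substitute a common probability vector $w$ for all the rows of $W$, which sends $r_{yt}$ to $w_y$. Two proportional decoders must then have the same $y$ and be equal, and so have the same $q_t$.

**Step 2: the moving decoders are independent modulo $A$.** Call a cluster *moving* if $q_t$ is not constant in $\beta$. By $(\ast)$, at most one cluster is not moving. We claim that the classes $[r_{yt}]$ of the moving clusters are linearly independent modulo $A$.

Suppose that $\sum\eta_{yt}[r_{yt}]=\sum_{j\le d}b_j[\lambda_j]$ with rational coefficients, where $t$ ranges over the moving clusters. Applying $\delta_i$ gives

$$\sum_{y,t}\eta_{yt}\,\frac{\sum_x(\delta_iq_{xt})W_{xy}}{\sum_xq_{xt}W_{xy}}=b_i .$$

This is an identity in $k(W)$, whose denominators are pairwise non-proportional irreducible polynomials. So if $\eta_{yt}\ne0$, the corresponding denominator divides its numerator. Since $W_{1y},\dots,W_{ny}$ are algebraically independent over $k$, it follows that $\delta_iq_t=c\,q_t$ for some $c\in k$. Summing over $x$ gives $c=0$.

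This holds for every $i$. The entries of $q_t$ are therefore algebraic over $\mathbb R$, and so constant. This contradiction proves the claim.

**Step 3: conclusion.** Suppose that $\sum_{x,\,t\ge2}a_{xt}[\lambda_{xt}]=0$ with $a_{xt}\in\mathbb Q$. Put $a_{x1}:=-\sum_{t\ge2}a_{xt}$. By Proposition 4(d),

$$\sum_{y,t}\Big(\sum_xa_{xt}W_{xy}\Big)[r_{yt}]\in\mathbb R\otimes A .$$

A cluster that is not moving has $[r_{yt}]=0$. So by Step 2, $\sum_xa_{xt}W_{xy}=0$ for every moving $t$. As the channel is generic, $a_{xt}=0$ for these $t$. Since $\sum_ta_{xt}=0$, the same holds for the remaining cluster, if there is one. ∎

## B Proof of Theorem 8, on recovering the problem

We first record what Proposition 9 implies for a branch of a problem with a generic channel.

The ring $\mathbb R[e]$ is a polynomial ring in the free entries. Each of $J_{xt}$, $\mu_t$ and $\nu_{yt}$ has the form $\sum_xc_xe_{xt}$, with $c\ge0$ non-zero. Such a polynomial determines both $t$ and $c$. Indeed, it vanishes at the encoder that sends every input to cluster $s$ if and only if $s\ne t$, and $e_{1t},\dots,e_{nt}$ are algebraically independent. The vectors $c$ that occur are multiples of the unit vectors, the vector $p$, and the columns of $P$. No two of these are proportional, as the channel is generic. Hence:

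**(I)** The $J_{xt}$, $\mu_t$ and $\nu_{yt}$ are pairwise non-proportional polynomials of degree one.

By unique factorization, positive functions that are pairwise non-proportional polynomials of degree one have linearly independent classes in $G$. Since $[q_{xt}]=[J_{xt}]-[\mu_t]$ and $[r_{yt}]=[\nu_{yt}]-[\mu_t]$, we get:

**(II)** The classes $[q_{xt}]$ and $[r_{yt}]$, taken together, are linearly independent.

Finally, directly from Proposition 9:

**(III)** A real combination $\sum c_{xt}J_{xt}$ is constant if and only if $c_{xt}$ does not depend on $t$.

**Proof of (a).** Let $A$, $B$ and $K$ be those of the pair of branches. By Theorem 6, $A$ is spanned by the unprimed $[\lambda_{xt}]$. So by (II), the classes $[q_{x1}]$ and $[r_{yt}]$ are linearly independent modulo $A$. For each of them, choose a $\mathbb Q$-linear functional $B\to\mathbb Q$ which equals $1$ on it, and vanishes on the others and on $A$. Extend these functionals to $\mathbb R\otimes B$.

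By Lemma 7 and Proposition 4(c),
$$\sum_xp_x[q_{x1}]-\sum_{x'}p'_{x'}[q'_{x'1}]\in\mathbb R\otimes A .$$
The functional of $[q_{x1}]$ expresses $p_x$ as a rational combination of the $p'_{x'}$.

By Theorem 6, $[\lambda_{x2}]=\sum a_{x't'}[\lambda'_{x't'}]$ with rational coefficients. By Proposition 4(d),
$$S_{x2}-\sum a_{x't'}S'_{x't'}\in\mathbb R\otimes A .$$
The functional of $[r_{y2}]$ expresses $W_{xy}$ as a rational combination of the $W'_{x'y'}$.

Last, by (II) there is a functional $B\to\mathbb Q$ which equals $1$ on $[q_{xt}]$ and vanishes on the other unprimed classes $[q]$. Extend it $K$-linearly and apply it to the first identity in (10). This expresses $J_{xt}$ as a rational combination of the $J'_{x't'}$.

**Proof of (b).** We reduce the first two cases to the third. By (a), $\mathbb Q(P)\subset\mathbb Q(P')$. In the first case,
$$nm-1\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(P')\le n'm'-1\le nm-1,$$
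so $P'$ is generic. In the second case,
$$n(m-1)\le\operatorname{trdeg}_{\mathbb Q(p)}\mathbb Q(P')\le n(m'-1)\le n(m-1),$$
so $P'$ has a generic channel.

Assume then that both channels are generic. Statements (I)–(III) hold for both branches. By (a) with the roles exchanged, the primed functions $J'$, $\mu'$ and $\nu'$ are also polynomials of degree one in $\mathbb R[e]$. The identities (10) read

$$\sum J_{xt}[J_{xt}]-\sum\mu_t[\mu_t]=\sum J'_{x't'}[J'_{x't'}]-\sum\mu'_{t'}[\mu'_{t'}],$$
$$\sum\nu_{yt}[\nu_{yt}]-\sum\mu_t[\mu_t]=\sum\nu'_{y't'}[\nu'_{y't'}]-\sum\mu'_{t'}[\mu'_{t'}].$$

The distinct classes that appear here are linearly independent, and by (I) no class appears twice on the same side. So the coefficients on the two sides agree. Separating the positive coefficients from the negative ones, we obtain equalities of sets of functions,

$$\{J_{xt}\}=\{J'_{x't'}\},\qquad\{\mu_t\}=\{\mu'_{t'}\},\qquad\{\nu_{yt}\}=\{\nu'_{y't'}\}.$$

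In particular $T'=T$, $n'=n$ and $m'=m$. Order the clusters so that $\mu'_t=\mu_t$.

By (III), the minimal non-empty subsets of $\{J_{xt}\}$ with a constant sum are the rows $\{J_{x1},\dots,J_{xT}\}$. The same holds for $J'$. We may therefore relabel the inputs of $P'$ so that $J'_{xt}=J_{x,\tau_x(t)}$, for some permutations $\tau_x$ of the clusters. Now $\mu_t'=\mu_t$ says that
$$\sum_x\big(J_{x,\tau_x(t)}-J_{xt}\big)=0,$$
and (III) forces $\tau_x(t)=t$ for every $x$. Thus $J'=J$, and so $p'=p$ and $e'=e$.

Finally, each $\nu'_{y'1}=\sum_xP'_{xy'}e_{x1}$ equals some $\nu_{yt}=\sum_xP_{xy}e_{xt}$. As noted before (I), this implies that column $y'$ of $P'$ equals column $y$ of $P$. The $m$ columns of $P'$ are distinct, so they are a permutation of those of $P$. ∎

## C A continuum of problems with the same IB curve

Let $X=(X_1,X_2)$ be uniform on $\{\pm1\}^2$, and fix $\varepsilon\in(0,1)$. For $\alpha\in(0,1)$, draw a function $g$ independently of $X$, from

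$$x_1,\quad x_2,\quad 0,\quad\tfrac{x_1+x_2}2,\quad\tfrac{x_1-x_2}2\qquad\text{with probabilities}\qquad\tfrac\alpha4,\ \tfrac\alpha4,\ \tfrac\alpha2,\ \tfrac{1-\alpha}2,\ \tfrac{1-\alpha}2 .$$

Let $Y=(g,Z)$, where $Z=\pm1$ has conditional mean $\varepsilon g(X)$. This is a positive $4\times10$ problem $P_\alpha$. Its constant columns have total mass $\alpha/2$, so distinct values of $\alpha$ do not give relabelings of each other.

The divergence of a random sign of mean $a$ from a fair one is
$$\psi(a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)} .$$
Comparing term by term gives $\psi(a)+\psi(b)\le\frac12\big(\psi(a+b)+\psi(a-b)\big)$, with equality when $ab=0$.

Consider a cluster with inverse encoder $q$ and decoder $r$, and let $s_1,s_2$ be the means of $X_1,X_2$ under $q$. Sub-additivity of entropy gives $D_{KL}[q\|p]\ge\psi(s_1)+\psi(s_2)$. The inequality above gives

$$
\begin{aligned}
D_{KL}[r\|\pi]&=\tfrac\alpha4\big(\psi(\varepsilon s_1)+\psi(\varepsilon s_2)\big)+\tfrac{1-\alpha}2\Big(\psi\big(\varepsilon\tfrac{s_1+s_2}2\big)+\psi\big(\varepsilon\tfrac{s_1-s_2}2\big)\Big)\\
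&\le\tfrac14\big(\psi(\varepsilon s_1)+\psi(\varepsilon s_2)\big).
\end{aligned}
$$

Both bounds are equalities when $q$ is a product with $|s_1|=|s_2|$. This holds for every cluster of the encoder that passes $X_1$ and $X_2$ through independent copies of one binary symmetric channel. Since $\mathcal L$ is the average of $D_{KL}[q\|p]-\beta D_{KL}[r\|\pi]$ over the clusters,

$$L^*_{P_\alpha}(\beta)=2\min_{0\le s\le1}\Big(\psi(s)-\tfrac\beta4\psi(\varepsilon s)\Big).$$

This does not depend on $\alpha$, and it determines the concave curve $C_{P_\alpha}$.
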